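# Globally Optimal Policy Gradient Methods for Information-Theoretic Opacity with Horizon-Free Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic opacity is the conditional entropy of a secret given the measurements of an observer who knows the control policy. For Markov decision processes (MDPs) with a return constraint, the existing guarantee is asymptotic convergence of a primal-dual policy gradient method to a local maximum within a fixed policy class. We replace it with global optimality over all history-dependent policies. First, we give a primal-dual method whose iterates are all feasible. On every feasible instance it reaches the global optimum, at rate $O(1/k)$ with exact gradients and almost surely with sampled gradients. Second, if the sensor has full rank or occasionally reveals the state, the memory and the number of iterations needed for accuracy $\epsilon$ are independent of the horizon, and the running time is nearly linear in it. Third, if each measurement reveals the state with probability $\kappa$, then $\Theta(\kappa^{-1}\ln(1/\epsilon)\ln|\mathcal S|)$ bits of memory are sufficient and, in the worst case, necessary for a binary secret. The exponent of the running time is optimal up to a constant under the exponential time hypothesis. For unrestricted sensors, exponentially many memory states can be necessary.

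**Index Terms:** Information theory and control, Markov processes, opacity, optimization.

## I. INTRODUCTION

A system is opaque if an outside observer cannot infer a secret from what the system emits. In a stochastic system this is a matter of degree. Shi, Bu and Fu [2] and Shi, Udupa, Dorothy, Han and Fu [1] measure it by the conditional entropy $H(Z|Y)$ of the secret $Z$ given the observations $Y$. They maximize this quantity in an MDP under a lower bound on the return. The main result [1, Thm. 3] states that, if every local maximum of the return is feasible, a two-timescale primal-dual gradient iteration converges almost surely to a feasible local maximum.

That guarantee has no rate, is local, and refers to a policy class chosen in advance. The last limitation matters. It is shown in [1] that memory can increase opacity, and in Example 1 below every Markov policy attains an arbitrarily small fraction of the optimum. The theorem does not say how much memory to use.

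We remove all three limitations, along with the assumption on local maxima. Our method optimizes over policies that record the states visited during a window of $L$ steps. Its $k$-th iterate is feasible, and its opacity is within

$$
\mathrm{gap}_L+\frac{(L+1)\ln|\mathcal A|+1}{k}
$$

of the optimum over all feasible history-dependent policies (Theorem 1). When the window is the whole horizon $T$, we have $\mathrm{gap}_T=0$, and a sampled version converges almost surely to a global maximizer (Theorem 2).

The principal structural result is that a short window suffices under conditions on the sensor (Theorem 3). We prove that $\mathrm{gap}_L=O(1/L)$ for every full-rank sensor. For last-state opacity, we also prove exponential decay whenever no policy can surely prevent the state from being revealed. Neither bound depends on $T$, requires mixing, or sacrifices any return. The result is a global approximation scheme with running time nearly linear in $T$ (Theorem 4).

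An iteration costs time exponential in $L$, whereas a sampled iteration of [1] is always polynomial. Theorems 5 and 6 show that this price for global optimality cannot be avoided in the worst case.

**Related work:** The closest results are those of [1], [2]. Dynamic programming formulations of entropy-based privacy, under other information structures, appear in [3], [4]. Global guarantees are known for constrained maximization of the entropy of the state-action occupancy measure [5], but opacity is not a function of that measure.

The iteration adapts established tools. Its lower bound on the objective is of Arimoto–Blahut type [6], [7], and the $1/k$ analysis follows the pattern of relatively smooth optimization [8]. Computing a mirror step by a soft Bellman recursion is known from [9], [10]. An Arimoto–Blahut method for a different information-regularized MDP, with a stationarity guarantee, is given in [11].

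Our sensor conditions come from the study of partially observable MDPs. Observability was introduced in [12]. Golowich, Moitra and Rohatgi [13] used it to obtain short-memory policies and a matching hardness result, and their work is the model for Sections V and VI. Revealing sensors are studied in [14]. In these works the controller is uncertain about a hidden Markov state. Here the controller sees the state, and the observer faces a process that need not be Markov, so filter stability on the state space does not apply. We instead modify an optimal policy so that it forgets its past at a suitable time. Conditioning on a boundary state goes back to Birch [15], and a chain-rule argument for short memory appears in [16].

## II. Preliminary and Problem Formulation

### A. Preliminaries

**Notation:** Logarithms are natural. We write $X_{[i:j]}=(X_i,\dots,X_j)$, and $\mathcal D(\mathcal X)$ for the distributions on $\mathcal X$. Mutual information, relative entropy and total variation distance are denoted by $I$, $\mathrm{KL}$ and $d_{\rm TV}$. We use the chain rules, data processing, Fano's inequality, and Pinsker's inequality $\mathrm{KL}\ge2d_{\rm TV}^2$ [17].

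*The Planning Problem:* The model is that of [1]. An agent P1 controls a finite MDP with states $\mathcal S$, actions $\mathcal A$, kernel $P$ and initial distribution $\mu_0$ over a horizon $T\ge1$. A policy maps each state-action history to a distribution on actions. We allow private randomness, since conditioning on the history gives an ordinary policy with the same trajectory law.

An observer P2 knows the model and the policy. It receives $Y=O_{[0:T]}$ through a sensor $E:\mathcal S\to\mathcal D(\mathcal O)$, where $\mathcal O$ is finite. Given the trajectory, the $O_t$ are independent with laws $E(\cdot|S_t)$. P1 does not see them.

The return is

$$
V(\pi)=\mathbb E_\pi\sum_{t=0}^{T-1}R_t(S_t,A_t).
$$

This includes the discounted return of [1]. Actions from time $T$ onward affect neither $Y$ nor the secret, so they can be chosen to maximize the return, and their expected contribution can be added to $R_{T-1}$. After an affine rescaling, the total reward of every trajectory lies in $[0,1]$.

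### B. Problem Statement

The secret takes values in a set $\mathcal Z$ with $2\le|\mathcal Z|\le|\mathcal S|$. It is $Z=f(S_T)$ for *last-state opacity* and $Z=f(S_0)$ for *initial-state opacity*. Language-based opacity is last-state opacity in the product of the MDP with an automaton [1]. Write $J(\pi)=H_\pi(Z|Y)$.

**Problem 1 (Globally maximal opacity).** Given $\zeta\ge0$, find a policy attaining

$$
J^\star=\max\{J(\pi):V(\pi)\ge\zeta\},
$$

where $\pi$ ranges over all history-dependent policies.

For both kinds of secret, the constraint is on the expected return from $\mu_0$.

**Assumption 1.** The slack $\xi=\max_\pi V(\pi)-\zeta$ is positive.

**Remark 1.** Only feasibility is essential. If $\xi=0$, delete at each time and state the actions that are not optimal for the return. The feasible policies are exactly those that almost surely use the remaining actions. The algorithm and proofs below then apply with every multiplier set to zero and no dual search.

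## III. Synthesizing Globally Optimal Opacity-Enforcement Controllers

### A. Finite-memory policies

A policy has memory set $\mathfrak M$ if it keeps a variable $M_t\in\mathfrak M$ and draws $(A_t,M_{t+1})$ from a law depending only on $(t,M_t,S_t)$. This includes the finite-memory policies of [1]. The following example adapts the index problem of one-way communication [18].

**Example 1.** Fix integers $w\ge1$ and $n\ge2$ and a number $\kappa\in[0,1)$. Let $T=w+2$. The initial state is a uniform bit $Z$. Every state stores $Z$ and the time, so initial-state and last-state opacity coincide.

Every state also has a label, and the two initial states share theirs. The labels at times $1,\dots,w$ are independent uniform letters $B_1,\dots,B_w\in\{1,\dots,n\}$. The label at time $w+1$ is an independent uniform index $C\in\{1,\dots,w\}$. The last label is an *answer*.

- If $Z=0$, the index is drawn in the first transition and stored in the state. The state records $B_C$ when it appears, and the answer is $B_C$.
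- If $Z=1$, the state holds only $Z$, the time and the current label. The index is drawn on entering time $w+1$, and the answer is the action $A_{w+1}\in\{1,\dots,n\}$.

No other action has any effect. There are at most $8w^2n^2$ states.

The sensor outputs the state with probability $\kappa$ and its label otherwise. If $\bar Y$ is the label sequence, then

$$
J(\pi)=(1-\kappa)^{T+1}H_\pi(Z|\bar Y).\tag{1}
$$

A policy that remembers the letters and answers $B_C$ makes $\bar Y$ independent of $Z$. Hence $J^\star=(1-\kappa)^{T+1}\ln2$.

When $Z=1$, a Markov policy answers correctly with probability $1/n$. Guessing $Z=0$ exactly when the answer is correct then has error probability $1/(2n)$. By Fano's inequality, $J(\pi)/J^\star\to0$ uniformly over Markov policies as $n\to\infty$.

We now specify the policies used by the algorithm.

**Definition 1 (Window policy).** Fix $1\le L\le T$. Let $(l,r)=(T-L,T)$ for last-state opacity and $(l,r)=(0,L)$ for initial-state opacity. Put

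$$
X_t=S_{[l:t]}\quad(l\le t<r),\qquad X_t=S_t\quad\text{otherwise}.
$$

The class $\Pi_L$ consists of the policies of the form $\pi_t(a|X_t)$. Such a policy is *positive* if all its action probabilities are positive.

A window policy needs at most $|\mathcal S|^L$ memory states. We evaluate it against an observer who sees the window and is told the state at its boundary. If $L<T$, let

$$
U=\begin{cases}(S_l,O_{[l:T]})&\text{for last-state opacity},\\ (O_{[0:r]},S_r)&\text{for initial-state opacity}.\end{cases}
$$

If $L=T$, let $U=Y$. Define $G(\pi)=H_\pi(Z|U)$ for every policy $\pi$.

**Lemma 1.** (a) For every policy there is a policy in $\Pi_L$ with the same $V$ and $G$. (b) Every $\pi\in\Pi_L$ satisfies $J(\pi)\ge G(\pi)$.

*Proof.* (a) Following Derman and Strauch [19], let $\hat\pi_t(a|x)=P_\pi(A_t=a|X_t=x)$. The variable $X_t$ determines $S_t$, and $(X_t,S_{t+1})$ determines $X_{t+1}$. By induction, $(X_t,A_t,S_{t+1})$ has the same law under $\pi$ and $\hat\pi$ for every $t$. These laws determine $V$. They also determine the law of $S_{[l:r]}=(X_{r-1},S_r)$, and hence that of $(Z,U)$.

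(b) The case $L=T$ is trivial. Otherwise, given the boundary state, the observations outside the window are independent of $(Z,O_{[l:r]})$. Thus $G(\pi)=H_\pi(Z|U,Y)\le J(\pi)$. ∎

Let $G^\star=\max\{G(\pi):V(\pi)\ge\zeta\}$. By Lemma 1 and compactness, this maximum is attained in $\Pi_L$. We call a feasible policy in $\Pi_L$ that attains it a *maximizer*. Define

$$
\mathrm{gap}_L=J^\star-G^\star\ge0 .
$$

In particular, $\mathrm{gap}_T=0$.

### B. Primal-Dual Policy Gradient with Feasible Iterates

Let $\beta_t=1$ for $l\le t<r$ and $\beta_t=1/T$ otherwise. For $\pi',\pi\in\Pi_L$ with $\pi$ positive, define

$$
D(\pi'\|\pi)=\sum_{t<T}\beta_t\,\mathbb E_{\pi'}\ln\frac{\pi'_t(A_t|X_t)}{\pi_t(A_t|X_t)} .
$$

Each term is nonnegative, and the unweighted sum is the relative entropy between the trajectory laws. Writing $d_{\rm TV}(\pi',\pi)$ for the distance between those laws, we have

$$
D(\pi'\|\pi)\ge\frac2T\,d_{\rm TV}(\pi',\pi)^2.\tag{2}
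$$

*Primal step.* Let $c$ be a function of $(X_{r-1},A_{r-1})$ and let $\lambda\ge0$. Starting from $v_T=0$, compute backward in time

$$
\begin{aligned}
Q_t(x,a)&=\lambda R_t(s,a)+\mathbf 1_{\{t=r-1\}}c(x,a)+\mathbb E[v_{t+1}(X_{t+1})|x,a],\\
v_t(x)&=\beta_t\ln\sum_a\pi_t(a|x)e^{Q_t(x,a)/\beta_t},\\
\pi[c,\lambda]_t(a|x)&=\pi_t(a|x)e^{(Q_t(x,a)-v_t(x))/\beta_t},
\end{aligned}\tag{3}
$$

where $s$ is the current state in $x$. The result is a positive policy in $\Pi_L$. In softmax coordinates, the step adds $Q_t/\beta_t$ to the parameters.

*Dual step.* Let $\pi^0$ be the uniform policy and let $\delta_k=\frac12(k+1)^{-3}$. Given a direction $c_k$, set $\pi^{k+1}=\pi^k[c_k,\lambda_k]$, where $\lambda_k\ge0$ satisfies

$$
V(\pi^{k+1})\ge\zeta,\qquad \lambda_k\big(V(\pi^{k+1})-\zeta\big)\le\delta_k.\tag{4}
$$

Lemma 4 shows that bisection finds such a multiplier. Since $\sum_t\beta_t\le L+1$, every $\pi'\in\Pi_L$ satisfies

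$$
D(\pi'\|\pi^0)\le D_0:=(L+1)\ln|\mathcal A| .
$$

### C. Computing the Gradient of Conditional Entropy

For positive $\pi$, let $q_\pi(z|u)=P_\pi(z|u)$ and

$$
c_\pi(x,a)=\mathbb E\big[-\ln q_\pi(Z|U)\,\big|\,X_{r-1}=x,\ A_{r-1}=a\big].
$$

The conditional law in this expectation depends only on $P$ and $E$. Positivity makes $c_\pi$ finite at every reachable $x$, and we set it to zero elsewhere. Lemma 2 implies that $G$ has the same gradient at $\pi$ as the return with reward $c_\pi$.

The *exact iteration* uses $c_k=c_{\pi^k}$.

The *sampled iteration* uses $c_k=\eta_k\hat c_k$, with deterministic step sizes $\eta_k>0$. For each reachable $(x,a)$, draw a fresh pair $(z,u)$ from the conditional law above and put

$$
\hat c_k(x,a)=-\ln\big(q_{\pi^k}(z|u)+\delta_k\big).
$$

Set $\hat c_k=0$ elsewhere. An average over any batch of samples works equally well. In both iterations, the return is evaluated from the model.

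Let $N=\max\{|\mathcal S|,|\mathcal A|,|\mathcal O|\}$. We count arithmetic operations, exponentials and logarithms at unit cost. A forward pass followed by enumeration of the pairs $(s_{[l:r]},o_{[l:r]})$ computes $c_\pi$ in

$$
O(TN^3+LN^{2L+2})\tag{5}
$$

operations. The same bound covers one evaluation of (3) and of its return.

## IV. Global Convergence Guarantee of the Primal-Dual Policy Gradient Method

We first bound $G$ on both sides by its linearization. Write $\mathbb E_{\pi'}[c]$ for $\mathbb E_{\pi'}c(X_{r-1},A_{r-1})$.

**Lemma 2.** For $\pi',\pi\in\Pi_L$ with $\pi$ positive,

$$
\mathbb E_{\pi'}[c_\pi]-D(\pi'\|\pi)\le G(\pi')\le\mathbb E_{\pi'}[c_\pi].
$$

*Proof.* The difference

$$
\mathbb E_{\pi'}[c_\pi]-G(\pi')=\mathbb E_{\pi'}\ln\frac{P_{\pi'}(Z|U)}{P_\pi(Z|U)}
$$

is a conditional relative entropy, so it is nonnegative.

If $l>0$, then $U$ contains $S_l$, and the chain rule bounds the difference by the conditional relative entropy of $(Z,U)$ given $S_l$. If $l=0$, it is bounded by the relative entropy of $(Z,U)$, and $S_0$ has the same law under both policies. In either case, data processing bounds it by the conditional relative entropy of $(S_{[l:r]},A_{[l:r-1]})$ given $S_l$. This equals $\sum_{t=l}^{r-1}\mathbb E_{\pi'}\ln(\pi'_t/\pi_t)$, which is at most $D(\pi'\|\pi)$. ∎

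**Lemma 3.** Fix a positive $\pi$, a function $c$ and $\lambda\ge0$. Put $\pi^+=\pi[c,\lambda]$ and $F(\pi')=\mathbb E_{\pi'}[c]-D(\pi'\|\pi)$. For every $\pi'\in\Pi_L$,

$$
F(\pi')+\lambda V(\pi')+D(\pi'\|\pi^+)=F(\pi^+)+\lambda V(\pi^+).\tag{6}
$$

*Proof.* By (3) and telescoping,

$$
\begin{aligned}
D(\pi'\|\pi)-D(\pi'\|\pi^+)&=\sum_{t<T}\mathbb E_{\pi'}[Q_t(X_t,A_t)-v_t(X_t)]\\
&=\mathbb E_{\pi'}[c]+\lambda V(\pi')-\mathbb E\,v_0(S_0).
\end{aligned}
$$

Thus the left side of (6) equals $\mathbb E\,v_0(S_0)$ for every $\pi'$. The right side is its value at $\pi'=\pi^+$. ∎

**Lemma 4.** A multiplier satisfying (4) can always be found with finitely many evaluations of (3). In the exact iteration, $O(\ln(TN(k+1)/\xi))$ evaluations suffice at step $k$.

*Proof.* Write $\pi_\lambda=\pi^k[c_k,\lambda]$ and $V_\lambda=V(\pi_\lambda)$. For $\lambda<\lambda'$, apply (6) at each multiplier with the other policy as $\pi'$, and add. Using (2), we obtain

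$$
(\lambda'-\lambda)(V_{\lambda'}-V_\lambda)=D(\pi_{\lambda'}\|\pi_\lambda)+D(\pi_\lambda\|\pi_{\lambda'})\ge\frac4T(V_{\lambda'}-V_\lambda)^2 .
$$

Hence $V_\lambda$ is nondecreasing and $(T/4)$-Lipschitz in $\lambda$.

Let $\bar\pi\in\Pi_L$ maximize the return. Equation (6) gives

$$
\lambda\big(V(\bar\pi)-V_\lambda\big)+D(\bar\pi\|\pi_\lambda)=F(\pi_\lambda)-F(\bar\pi).\tag{7}
$$

The right side is bounded above uniformly in $\lambda$. Since $\xi>0$, every sufficiently large $\lambda$ gives a feasible policy.

If $V_0\ge\zeta$, take $\lambda_k=0$. Otherwise double $\Lambda$, starting from $1$, until $V_\Lambda\ge\zeta$. Bisect $[0,\Lambda]$, keeping the left endpoint infeasible and the right endpoint feasible, until the length is at most $4\delta_k/(T\Lambda)$. The right endpoint satisfies (4).

In the exact iteration, Lemma 2 gives $F(\pi_\lambda)\le\ln|\mathcal Z|$, and $c_k\ge0$ gives $F(\bar\pi)\ge-D(\bar\pi\|\pi^k)$. Induction on (7) yields $D(\bar\pi\|\pi^k)\le D_0+k\ln|\mathcal Z|$. By (7) again, every $\lambda\ge(D_0+(k+1)\ln|\mathcal Z|)/\xi$ is feasible. This bounds $\Lambda$ and proves the count. ∎

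**Theorem 1.** In the exact iteration, every $\pi^k$ with $k\ge1$ is feasible, and

$$
J(\pi^k)\ge J^\star-\mathrm{gap}_L-\frac{(L+1)\ln|\mathcal A|+1}{k}.
$$

*Proof.* Feasibility is part of (4). For any feasible $\pi'\in\Pi_L$, Lemmas 2 and 3 and (4) give

$$
\begin{aligned}
G(\pi^{j+1})&\ge F(\pi^{j+1})\\
&=F(\pi')+\lambda_j\big(V(\pi')-V(\pi^{j+1})\big)+D(\pi'\|\pi^{j+1})\\
&\ge G(\pi')-D(\pi'\|\pi^j)+D(\pi'\|\pi^{j+1})-\delta_j .
\end{aligned}
$$

Let $\Delta_j=G^\star-G(\pi^j)$. Taking $\pi'$ to be a maximizer and summing gives

$$
\sum_{j=1}^k\Delta_j\le D_0+\sum_{j<k}\delta_j.
$$

Taking $\pi'=\pi^j$ gives $\Delta_{j+1}\le\Delta_j+\delta_j$ for $j\ge1$. Therefore

$$
k\Delta_k\le\sum_{j=1}^k\Big(\Delta_j+\sum_{i=j}^{k-1}\delta_i\Big)\le D_0+\sum_{i\ge0}(i+1)\delta_i\le D_0+1 .
$$

Finally, $J(\pi^k)\ge G(\pi^k)$ by Lemma 1. ∎

The next theorem is the direct counterpart of [1, Thm. 3]. We use the following case of the Robbins–Siegmund theorem [20]. Suppose nonnegative adapted sequences satisfy $\mathbb E[x_{k+1}|\mathcal F_k]\le x_k-y_k+b_k$, where $b_k\ge0$ is deterministic and summable. Then, almost surely, $x_k$ has a finite limit and $\sum_ky_k<\infty$.

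**Theorem 2.** Suppose $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2\ln^2(k+2)<\infty$. In the sampled iteration, every $\pi^k$ with $k\ge1$ is feasible, and the trajectory law of $\pi^k$ converges almost surely to that of a maximizer. For $L=T$, the limit is a global solution of Problem 1.

*Proof.* Feasibility again follows from (4). The values of $\hat c_k$ lie in an interval of length $\omega_k=\ln(1+1/\delta_k)$. With $d=d_{\rm TV}(\pi^{k+1},\pi^k)$, inequality (2) gives

$$
\eta_k\big(\mathbb E_{\pi^{k+1}}[\hat c_k]-\mathbb E_{\pi^k}[\hat c_k]\big)-D(\pi^{k+1}\|\pi^k)\le\eta_k\omega_kd-\frac{2d^2}T\le\frac{T\eta_k^2\omega_k^2}8 .
$$

Fix a maximizer $\pi^\star$. By (6) and (4),

$$
D(\pi^\star\|\pi^{k+1})\le D(\pi^\star\|\pi^k)+\eta_k\big(\mathbb E_{\pi^k}[\hat c_k]-\mathbb E_{\pi^\star}[\hat c_k]\big)+\delta_k+\frac{T\eta_k^2\omega_k^2}8 .
$$

Let $\mathcal F_k$ be generated by the samples drawn before step $k$. The conditional mean of $\mathbb E_{\pi^k}[\hat c_k]$ is at most $G(\pi^k)$. Since $(q_{\pi^k}+\delta_k)/(1+|\mathcal Z|\delta_k)$ is a conditional distribution, nonnegativity of relative entropy shows that the conditional mean of $\mathbb E_{\pi^\star}[\hat c_k]$ is at least $G^\star-|\mathcal Z|\delta_k$. Hence

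$$
\mathbb E[D(\pi^\star\|\pi^{k+1})|\mathcal F_k]\le D(\pi^\star\|\pi^k)-\eta_k\big(G^\star-G(\pi^k)\big)+b_k,
$$

where $b_k=(1+\eta_k|\mathcal Z|)\delta_k+T\eta_k^2\omega_k^2/8$ is summable. For $k\ge1$, feasibility gives $G(\pi^k)\le G^\star$. Thus, almost surely, $D(\pi^\star\|\pi^k)$ converges and $\limsup_kG(\pi^k)=G^\star$.

Up to a term independent of $k$, the quantity $D(\pi^\star\|\pi^k)$ is linear in the vector $(P_{\pi^\star}(X_t=x,A_t=a))_{t,x,a}$. Choose finitely many maximizers whose vectors span those of all maximizers. Then, on a single event of probability one, $D(\pi^\star\|\pi^k)$ converges for every maximizer $\pi^\star$.

On that event, choose a subsequence along which $G(\pi^k)\to G^\star$ and $\pi^k\to\pi^\infty$. By continuity, $\pi^\infty$ is a maximizer. Along this subsequence $D(\pi^\infty\|\pi^k)\to0$, so the same holds along the full sequence. Inequality (2) completes the proof. ∎

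## V. Synthesizing Near-Optimal Controllers with Horizon-Free Memory

It remains to bound $\mathrm{gap}_L$ for $L<T$.

### A. Observable and Revealing Sensors

**Definition 2** ([12], [13])**.** The sensor is *$\alpha$-observable* if $d_{\rm TV}(\nu E,\nu'E)\ge\alpha\,d_{\rm TV}(\nu,\nu')$ for all $\nu,\nu'\in\mathcal D(\mathcal S)$, where $\nu E$ is the induced observation law.

This holds for some $\alpha>0$ exactly when the vectors $E(\cdot|s)$ are linearly independent.

**Definition 3.** A word $o_{[0:j]}$ is *revealing* if all state paths that can emit it, from any starting state and under any actions, end in the same state. Let $\rho_L$ be the largest probability, over starting states and policies, that no prefix of $O_{[0:L-1]}$ is revealing. Put $\kappa=1-\rho_1$.

Thus $\kappa$ is the least probability with which a state emits a symbol that no other state can emit. This agrees with the notation of Example 1.

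A word with a revealing suffix is revealing. Conditioning on the first $L$ steps therefore gives

$$
\rho_{L+L'}\le\rho_L\rho_{L'},\qquad\rho_L\le(1-\kappa)^L.\tag{8}
$$

The condition that $\rho_m<1$ for some $m$ does not require full rank. For example, it holds if every policy has a chance of passing a recognizable checkpoint within a bounded time from every state.

### B. Reduction: From History-Dependent Policies to Window Policies

The argument has two parts. We find a time at which disclosing the state helps the observer little. We then make the agent forget its past at that time.

**Lemma 5.** Let $(Z,W)\to S\to O$ be a Markov chain of finite random variables, with $O\sim E(\cdot|S)$. Then $I(Z;O|W)\ge\kappa I(Z;S|W)$. If the sensor is $\alpha$-observable, then also

$$
I(Z;O|W)\ge\frac{2\alpha^2}{\ln^2(e|\mathcal Z|)}\,I(Z;S|W)^2 .
$$

*Proof.* By conditioning and Jensen's inequality, it suffices to treat constant $W$.

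For the first claim, assume $\kappa>0$. Let $\kappa_s\ge\kappa$ be the probability that $s$ emits a symbol unique to it. On seeing such a symbol, output $s$ with probability $\kappa/\kappa_s$. In all other cases, output an erasure. This processing of $O$ returns $S$ on an event of probability $\kappa$ that is independent of $(Z,S)$. Data processing gives the claim.

For the second claim, let $p_z=P(Z=z)$ and $d_z=d_{\rm TV}(P_{S|z},P_S)$, omitting any $z$ with $p_z=0$. Pinsker's inequality gives

$$
I(Z;O)\ge2\alpha^2\sum_zp_zd_z^2.
$$

We bound $I(Z;S)$ by a reverse Pinsker argument (cf. [21]). The ratio $g=P_{S|z}/P_S$ is at most $1/p_z$. For $g\ge1$,

$$
g\ln g=(g-1)\ln g+\ln g\le(g-1)\ln(e/p_z),
$$

while $g\ln g\le0$ for $g\le1$. Integrating against $P_S$ gives $\mathrm{KL}(P_{S|z}\|P_S)\le d_z\ln(e/p_z)$. By Cauchy–Schwarz,

$$
I(Z;S)^2\le\Big(\sum_zp_zd_z^2\Big)\Big(\sum_zp_z\ln^2(e/p_z)\Big).
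$$

The last factor is at most $\ln^2(e|\mathcal Z|)$, because $x\mapsto\ln^2(ex)$ is increasing and concave on $[1,\infty)$. ∎

From now on, a bound involving $\alpha$ is read as $+\infty$ if the sensor is not observable.

**Lemma 6.** Let $t_1,\dots,t_L$ be distinct times, and put $W_j=(O_{t_1},\dots,O_{t_j})$, with $W_0$ empty. Under any policy,

$$
\max_{1\le j\le L}H(Z|W_{j-1},S_{t_j})\ge H(Z|Y)-\min\Big\{\frac{\ln^2(e|\mathcal Z|)}{2\alpha^2L},\ (1-\kappa)^L\ln|\mathcal Z|\Big\}.
$$

*Proof.* Let $g$ be the maximum on the left, and put $h_j=H(Z|W_j)-g$. This sequence is nonincreasing, and $H(Z|Y)-g\le h_L$. We may therefore assume $h_L>0$. By definition,

$$
h_{j-1}-h_j=I(Z;O_{t_j}|W_{j-1}),\qquad I(Z;S_{t_j}|W_{j-1})\ge h_{j-1}.
$$

The observations are independent given the trajectory, so $(Z,W_{j-1})\to S_{t_j}\to O_{t_j}$ is a Markov chain.

The first part of Lemma 5 gives $h_j\le(1-\kappa)h_{j-1}$. Since $h_0\le\ln|\mathcal Z|$, the exponential bound follows.

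Let $a=2\alpha^2/\ln^2(e|\mathcal Z|)$. The second part of Lemma 5 gives $h_{j-1}-h_j\ge ah_{j-1}^2\ge ah_{j-1}h_j$. Hence $1/h_j\ge1/h_{j-1}+a$, and $h_L\le1/(aL)$. ∎

A *stopping rule* selects a time $\tau\le T$. At time $t$, before $A_t$ is drawn, it decides whether to stop, using the history and its own private randomness.

**Lemma 7.** For every policy $\pi$ and stopping rule $\tau$, there is a policy $\pi'$ with the following properties.

1. The past $(\tau,S_{[0:\tau]},A_{[0:\tau-1]})$ and the future $(\tau,S_{[\tau:T]},A_{[\tau:T-1]})$ each have the same law as under $\pi$.
2. The past and the future are independent given $(\tau,S_\tau)$.
3. $V(\pi')=V(\pi)$.

*Proof.* Follow $\pi$ until the rule stops. If $\tau=t$ and $S_t=s$, use fresh randomness to draw a fictitious history up to time $t$ from its law under $\pi$ given $\{\tau=t,S_t=s\}$. Continue with $\pi$ as if that history had occurred.

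The fictitious history ends in the true state $s$. Whatever the true past was, the continuation therefore has the law of the future under $\pi$ given $\{\tau=t,S_t=s\}$. This proves properties 1 and 2. The total reward is a function of the past plus a function of the future, which gives property 3. ∎

**Theorem 3.** For last-state opacity and every $1\le L\le T$,

$$
\mathrm{gap}_L\le\min\Big\{\frac{\ln^2(e|\mathcal Z|)}{2\alpha^2L},\ \rho_L\ln|\mathcal Z|\Big\}.
$$

For initial-state opacity, the same bound holds with $(1-\kappa)^L$ in place of $\rho_L$.

*Proof.* We treat last-state opacity here and initial-state opacity in Appendix A. Assume $L<T$, and let $\pi$ solve Problem 1. For any stopping rule $\tau\ge l$, the policy $\pi'$ of Lemma 7 is feasible. Hence

$$
\begin{aligned}
G^\star\ge G(\pi')&\ge H_{\pi'}(Z|\tau,S_{[0:\tau]},Y)\\
&=H_{\pi'}(Z|\tau,S_\tau,O_{[\tau+1:T]})\\
&=H_\pi(Z|\tau,S_\tau,O_{[\tau+1:T]}).
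\end{aligned}\tag{9}
$$

The second inequality holds because the conditioning variables determine $U$. The two equalities follow from properties 2 and 1, respectively.

Apply Lemma 6 with $t_j=T-j+1$, and take $\tau$ to be the constant time attaining its maximum. Then (9) proves the bound involving $\alpha$.

For the other bound, let $\sigma$ be the first $t\in\{l,\dots,T-1\}$ such that $O_{[l:t]}$ is revealing, and let $\sigma=T$ if there is none. Conditioning on the history at time $l$ shows that $P_\pi(\sigma=T)\le\rho_L$. On the event $\{\sigma<T\}$, which $Y$ determines, the triple $(\sigma,S_\sigma,O_{[\sigma+1:T]})$ is a function of $Y$. Therefore

$$
J^\star\le H_\pi(Z|\sigma,S_\sigma,O_{[\sigma+1:T]})+\rho_L\ln|\mathcal Z|.\tag{10}
$$

P1 cannot observe $\sigma$. It can, however, run a private independent copy of the sensor and define $\tau$ from that copy in the same way. Given the trajectory, the event $\{\sigma=t\}$ depends only on $O_{[l:t]}$, so it is independent of $O_{[t+1:T]}$. It also has the same conditional probability as $\{\tau=t\}$. Thus

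$$
(Z,\sigma,S_\sigma,O_{[\sigma+1:T]})\quad\text{and}\quad(Z,\tau,S_\tau,O_{[\tau+1:T]})
$$

have the same law under $\pi$. Combining (9) and (10) completes the proof. ∎

We can now state the full guarantee.

**Theorem 4.** Let $0<\epsilon<1$ and $\ell_\epsilon=\ln(2\epsilon^{-1}\ln|\mathcal Z|)$. Let $L$ be the smallest of

$$
T,\qquad\Big\lceil\frac{\ln^2(e|\mathcal Z|)}{\alpha^2\epsilon}\Big\rceil,\qquad m\Big\lceil\frac{\ell_\epsilon}{1-\rho_m}\Big\rceil,
$$

omitting terms with a zero denominator. Here $m\ge1$ is arbitrary for last-state opacity, and $m=1$ for initial-state opacity. After

$$
K=\big\lceil2\big((L+1)\ln|\mathcal A|+1\big)/\epsilon\big\rceil
$$

exact iterations, the policy $\pi^K$ has at most $|\mathcal S|^L$ memory states and satisfies

$$
V(\pi^K)\ge\zeta,\qquad J(\pi^K)\ge J^\star-\epsilon .
$$

The total number of operations is $O\big(K(TN^3+LN^{2L+2})\ln(TNK/\xi)\big)$.

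*Proof.* If $L=T$, then $\mathrm{gap}_L=0$. Otherwise Theorem 3 and (8) give $\mathrm{gap}_L\le\epsilon/2$. Theorem 1 gives feasibility and the opacity bound. The operation count follows from (5) and Lemma 4. ∎

For fixed $\alpha$, $\epsilon$ and $|\mathcal Z|$, the cost is polynomial in $N$ and nearly linear in $T$. For a fixed model with $\rho_m<1$, it is polynomial in $1/\epsilon$ and nearly linear in $T$.

**Remark 2.** Short windows also give a guarantee for an arbitrary sensor. Let $J^\star_p$ be the optimum against a stronger observer who is additionally told the state with probability $p$, independently at each step. Weakening the sensor can only increase $G$. Applying Theorem 3 to the stronger sensor therefore gives $G^\star\ge J^\star_p-(1-p)^L\ln|\mathcal Z|$ for every $p\in(0,1]$. The algorithm does not need to know $p$.

## VI. Lower Bounds on Memory and Running Time

For a binary secret, $\kappa>0$ and $\epsilon\le1/2$, Theorem 4 uses $|\mathcal S|^{O(\kappa^{-1}\ln(1/\epsilon))}$ memory states. We show that this exponent is optimal up to a constant. Both theorems of this section hold for initial-state and last-state opacity, with a binary secret and a vacuous return constraint.

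**Theorem 5.**

(a) For every $T\ge3$, there is an instance with $O(T^2)$ states and a deterministic sensor in which every policy with at most $2^{T-2}$ memory states has $J(\pi)\le J^\star-\frac14\ln2$.

(b) Let $0<\kappa\le1/2$ and $0<\epsilon\le10^{-4}$. There are instances with $1-\rho_1=\kappa$ and arbitrarily large $|\mathcal S|$ in which every $\epsilon$-optimal policy has more than $|\mathcal S|^{\ln(1/\epsilon)/(80\kappa)}$ memory states.

*Proof.* Use Example 1 with $n\ge16$, and suppose $|\mathfrak M|\le n^{w/4}$. Condition on $Z=1$, and let $p$ be the probability of a correct answer. The index $C$ is independent of $(B_{[1:w]},M_{w+1})$, and the answer is drawn using only $(C,M_{w+1})$. Independence of the letters and Fano's inequality give

$$
\ln|\mathfrak M|\ge I(B_{[1:w]};M_{w+1})\ge\sum_{i=1}^wI(B_i;M_{w+1})\ge w(p\ln n-\ln2).
$$

Hence $p\le1/2$. Without the conditioning, a wrong answer thus occurs with probability at least $1/4$, and it discloses $Z=1$. Therefore $H(Z|\bar Y)\le\frac34\ln2$, and (1) gives

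$$
J^\star-J(\pi)\ge\tfrac14(1-\kappa)^{w+3}\ln2.\tag{11}
$$

For (a), take $\kappa=0$, $n=16$ and $w=T-2$.

For (b), take $w=\lceil\ln(1/\epsilon)/(4\kappa)\rceil$ and any $n\ge\max\{16,w\}$. Since $1-\kappa\ge\max\{e^{-2\kappa},1/2\}$, the right side of (11) is at least $\sqrt\epsilon\,(\ln2)/64$, which exceeds $\epsilon$. Moreover, $|\mathcal S|\le n^5$. An $\epsilon$-optimal policy therefore needs more than $n^{w/4}\ge|\mathcal S|^{w/20}$ memory states. ∎

The exponential time hypothesis (ETH) [22] asserts that, for some $c_0>0$, no algorithm decides 3-SAT on $n$ variables in time $O(2^{c_0n})$.

**Theorem 6.** Under ETH, there is a constant $c>0$ such that the following holds for every rational $\kappa\in(0,1/2]$. No algorithm, given an instance with $1-\rho_1=\kappa$ and $T\le N$ and an accuracy $\epsilon$, approximates $J^\star$ within $\epsilon$ in time $N^{c\ln(1/\epsilon)/\kappa}$ times a polynomial in the input length.

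The proof is in Appendix B. Up to the constant, this is the exponent in the operation count of Theorem 4.

## VII. Conclusion

A primal-dual policy gradient method can maximize information-theoretic opacity globally, over all history-dependent policies, while keeping every iterate feasible. For observable or revealing sensors, a near-optimal controller needs to remember only a window next to the secret, of length independent of the horizon. When each measurement has a fixed chance of revealing the state, the exponents of memory and time are optimal up to constants, the latter under ETH.

Two questions remain open. We do not know whether the $O(1/L)$ bound for general full-rank sensors can be made exponential. Also, coarse range sensors such as those in the grid world of [1], and products with a specification automaton, need not satisfy either sensor condition. Theorems 1 and 2 and Remark 2 cover such models, but we do not know whether each fixed model admits an approximation scheme polynomial in the horizon.

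## Appendix

### A. Window error for the initial-state opacity case

Let $L<T$, and let $\pi$ solve Problem 1. For a constant time $\tau=t\le L$, the policy $\pi'$ of Lemma 7 is feasible. Under $\pi'$, the pair $(Z,O_{[0:t-1]})$ is independent of $(S_{[t:T]},O_{[t:T]})$ given $S_t$. Hence

$$
G^\star\ge H_{\pi'}(Z|O_{[0:L]},S_L)\ge H_{\pi'}(Z|Y,S_{[t:T]})=H_\pi(Z|O_{[0:t-1]},S_t).
$$

Lemma 6 with $t_j=j-1$ supplies a time $t$ for which the right side is at least $J^\star$ minus the claimed bound. This completes the proof of Theorem 3. ∎

### B. Proof of Theorem 6

We use the hidden-clause device of [23], with the scaling idea of [13].

Take a 3-CNF formula with $n$ variables and $m=O(n^3)$ distinct clauses. Put

$$
b=\lceil\sqrt{\kappa n}\,\rceil,\qquad w=\lceil b/\kappa\rceil,\qquad T=w+1,
$$

so that $wb\ge n$. The secret and the sensor are as in Example 1, so (1) holds. Actions are $b$-bit strings, and the label at time $t\in\{1,\dots,w\}$ is $A_{t-1}$. The first $n$ bits of these labels spell a truth assignment.

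- If $Z=0$, the last transition draws a uniform clause and displays it as the final label.
- If $Z=1$, the first transition draws a uniform clause. The state stores it, together with a bit recording whether it has been satisfied so far. The final label is that clause if it is satisfied, and $\bot$ otherwise.

Suppose the formula is satisfiable. Always playing one fixed satisfying assignment makes $\bar Y$ independent of $Z$, so $J^\star=(1-\kappa)^{T+1}\ln2$.

Suppose it is unsatisfiable. Under every policy, with probability at least $1/(2m)$, we have $Z=0$ and the final label is a clause violated by the displayed assignment. Such a label sequence is impossible when $Z=1$. Hence

$$
J^\star\le(1-\kappa)^{T+1}\Big(1-\frac1{2m}\Big)\ln2 .
$$

Approximating $J^\star$ within $\epsilon=(1-\kappa)^{T+1}/(8m)$ therefore decides satisfiability.

The instance has $T\le N=O(wm2^b)$ and can be built in time $e^{O(\sqrt n)}$. For fixed $\kappa$,

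$$
\ln N\le b\ln2+O(\ln n),\qquad\ln(1/\epsilon)\le2b+O(\ln n).
$$

Both quantities are at most $3\sqrt{\kappa n}$ for large $n$. An algorithm as in the theorem would thus decide 3-SAT in time $e^{9cn+o(n)}$. For $c=c_0/20$, this contradicts ETH. ∎
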